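# LIMITS OF A SHRINKING PROJECTION ALGORITHM FOR A SPLIT FEASIBILITY PROBLEM WITH A BANACH DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dadashi's shrinking projection algorithm solves split feasibility problems for operators defined on a Hilbert space. We determine how much of its convergence theorem survives on a uniformly convex and smooth Banach space $E$. Let $\delta(E)$ measure the nonadditivity of the duality mapping. With small steps and a starting point in the constraint set, the algorithm solves every uniquely solvable problem of condition number at most $1/(3\delta(E))$. If $\dim E\ge3$ and $E$ is not a Hilbert space, this threshold is optimal up to an absolute factor. It remains optimal among all deterministic fixed-anchor shrinking projection methods whose convex cuts are computed from the projected CQ steps and the residuals. The proof rests on a quantitative form, of optimal order, of Kakutani's characterization of Hilbert spaces. For unrestricted problems and starting points, the convergence theorem holds with some choice of parameters exactly when $E$ is a Hilbert space or a plane whose duality mapping acts quasisymmetrically on directions.

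**Keywords.** Duality mapping; Kakutani's theorem; Lower bound; Shrinking projection algorithm; Split feasibility problem.

**2020 Mathematics Subject Classification.** 47J25, 46C15, 47H09.

## 1. INTRODUCTION

Let $E$ and $X$ be real, uniformly convex and smooth Banach spaces with duality mappings $J$ and $J_X$. Let $T:E\to X$ be a nonzero bounded linear operator, and let $C\subset E$ and $D\subset X$ be closed convex sets with metric projections $P_C$ and $P_D$. The split feasibility problem asks for a point of $S=C\cap T^{-1}D$, which we always assume to be nonempty. The problem goes back to Censor and Elfving [1]. Many methods for it use the step of Byrne's CQ algorithm [2], which here reads
$$U_rx=P_C\big(x-rJ^{-1}T^*J_X(Tx-P_DTx)\big),\qquad r>0.$$

For a Hilbert space $E$, Takahashi and Yao [3] obtained strong convergence by combining $U_r$ with the hybrid method. Dadashi [4] combined it with the shrinking projection method of [5]. Written with a duality mapping, his algorithm is
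$$\begin{cases} z_n=U_rx_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_{n+1}=\{z\in C_n:\ \langle J(x_n-y_n),y_n-z\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1},\end{cases}\tag{1.1}$$
where $C_1=C$ and $x_1\in E$. Throughout, $u_n\to u$ in $E$, $\alpha_n\ge0$ and $\sup_n\alpha_n<1$.

**Theorem 1.1.** [4] *Suppose that $E$ is a Hilbert space, $0<r<1$ and $\alpha_n\ge\|T\|/2$ for all $n$. Then (1.1) is well defined and $x_n\to P_Su$.*

The target $X$ is already a Banach space in this theorem, and every line of (1.1) makes sense for a Banach domain. Other algorithms do work on Banach domains. Schöpfer, Schuster and Louis [6] replace $P_C$ by a Bregman projection, and S. Takahashi and W. Takahashi [7] form a cut from the unprojected gradient step. It is natural to ask whether Theorem 1.1 itself extends, perhaps with smaller steps or more cautious cuts.

In this paper, we answer this question in terms of
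$$\delta(E)=\sup\{\|J(a+b)-Ja-Jb\|:\ \|a\|,\|b\|\le1\}.$$
For $\kappa\ge1$, call a problem *$\kappa$-conditioned* if it has a solution $w$, necessarily unique, such that
$$\|T\|\,\|x-w\|\le\kappa\operatorname{dist}(Tx,D),\qquad\forall x\in C.\tag{1.2}$$
We show that (1.1), with $x_1\in C$ and $r\|T\|^2\le1/4$, solves all such problems when $\kappa\delta(E)\le1/3$. If $\dim E\ge3$ and $\kappa\delta(E)$ exceeds an absolute constant, then no deterministic fixed-anchor method with nested convex cuts solves them all, provided that it sees $D$ only through the points $U_rx_n$ and the numbers $\operatorname{dist}(Tx_n,D)$. The methods of [6, 7] lie outside this class. In $L_p$ spaces of dimension at least three, the critical condition number has order $|1/p-1/2|^{-1}$. We also classify the domains on which (1.1) solves all problems.

The closest earlier results that we know are the following. Stiles [8, 9] proved that, in dimension at least three, convergence of alternating metric projections onto subspaces to the nearest common point characterizes Hilbert spaces. That result is qualitative and concerns one iteration. Our obstruction is quantitative, covers a class of methods, and rules out convergence to any solution. It comes from the theorem of Blaschke and Kakutani [10], for which Gruber [11] proved a stability result in terms of nearly planar shadow boundaries. We need a linear, dimension-free estimate for the duality mapping itself, and we prove it in Theorem 3.1. Finally, the bound $r\|T\|^2\le4\alpha_n$ in the Hilbert case of our classification corresponds to a known constant for products of averaged operators and relaxed cutters; see [12, 13]. We do not claim that constant as new.

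## 2. PRELIMINARIES

In a smooth normed space, $Jx$ is the unique functional with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. It is the gradient of $\frac12\|\cdot\|^2$ at $x$, and $J(tx)=tJx$ for all real $t$. The duality mapping of a subspace is obtained by restricting these functionals. If the space is also complete and uniformly convex, then $J$ is a bijection onto the dual.

Clearly $\delta(E)\le4$. Moreover, $\delta(E)=0$ exactly when $E$ is a Hilbert space, since linearity of $J$ gives the parallelogram law. We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product.

**Lemma 2.1.** [14] *Let $C$ be a nonempty closed convex subset of a uniformly convex and smooth Banach space, and let $z\in C$. Then $z=P_Cx$ if and only if $\langle J(x-z),z-y\rangle\ge0$ for every $y\in C$.*

**Lemma 2.2.** [10] *If every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one, then the norm comes from an inner product.*

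The next two lemmas adapt arguments of [4] to a Banach domain.

**Lemma 2.3.** *Let $x\in E$, $w\in S$ and $\gamma=r\|T\|^2$. Put*
$$a=rJ^{-1}T^*J_X(Tx-P_DTx),\qquad z=P_C(x-a),\qquad b=x-a-z,$$
$$v=a+b=x-z,\qquad q=z-w,\qquad m=\operatorname{dist}(Tx,D)/\|T\|.$$

(i) *We have $\|a\|\le\gamma m$, $\langle Jb,q\rangle\ge0$ and $\langle Ja,q+v\rangle\ge\gamma m^2\ge m\|a\|\ge\|a\|^2/\gamma$.*

(ii) *If $x\in C$, then $\langle Jb,v\rangle\le0$. This inequality implies $\|b\|\le\|a\|$ and $\|v\|\le2\|a\|$.*

(iii) *If $x=x_n$ and $w\in C_n$, then $w\in C_{n+1}$ if and only if $\langle Jv,q\rangle\ge-\alpha_n\|v\|^2$.*

*Proof.* Let $e=Tx-P_DTx$. Then $\|a\|\le r\|T\|\|e\|=\gamma m$, and Lemma 2.1 in $X$ gives
$$\langle Ja,x-w\rangle=r\langle J_Xe,Tx-Tw\rangle\ge r\|e\|^2=\gamma m^2.$$
Lemma 2.1 in $E$ gives both inequalities involving $Jb$. If $\langle Jb,v\rangle\le0$, then $\|b\|^2\le-\langle Jb,a\rangle\le\|a\|\|b\|$. Part (iii) follows from $x_n-y_n=(1-\alpha_n)v$ and $y_n-w=q+\alpha_nv$. □

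When $x=x_n$, we attach the index $n$ to these quantities.

**Lemma 2.4.** *Suppose that $S\subset C_n$ for all $n$ in (1.1). Then $v_n\to0$. If also $m_n\to0$, then $x_n\to P_Su$. The condition $m_n\to0$ is automatic when $E$ is a Hilbert space or is finite-dimensional.*

*Proof.* Let $C_0=\bigcap_nC_n$ and $w_0=P_{C_0}u$. Since $\|x_n-u_n\|\le\|w_0-u_n\|$ for $n\ge2$, we have $\limsup\|x_n-u\|\le\|w_0-u\|$. Every weak cluster point of $\{x_n\}$ lies in $C_0$ and therefore equals $w_0$. Uniform convexity gives $x_n\to w_0$. From $w_0\in C_{n+1}$ we get
$$(1-\alpha_n)\|v_n\|=\|x_n-y_n\|\le\|x_n-w_0\|,$$
so $v_n\to0$. If $m_n\to0$, then $w_0\in S\subset C_0$, and hence $w_0=P_Su$.

In the two special cases, $J$ is uniformly continuous on bounded sets. Thus $Ja_n+Jb_n=J(v_n-a_n)-J(-a_n)\to0$, and Lemma 2.3 yields
$$\gamma m_n^2\le\langle Ja_n+Jb_n,q_n\rangle+\|a_n\|\|v_n\|\to0.\qquad\square$$

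## 3. MAIN RESULTS

We begin with the geometric estimate behind the lower bound.

**Theorem 3.1.** *There is an absolute constant $K_0$ with the following property. If $E$ is a smooth real normed space with $\dim E\ge3$ and $\delta(E)>0$, then there are $a,b,w\in E$ such that $\|a\|,\|b\|\le1$, $\|w\|\le K_0/\delta(E)$ and*
$$\langle Ja,w\rangle=\langle Jb,w\rangle=1,\qquad\langle J(a+b),w\rangle=0.\tag{3.1}$$

The order is optimal in every such space, since (3.1) forces $\|w\|\ge2/\delta(E)$. The proof uses compactness and gives no numerical value for $K_0$.

*Proof.* For a smooth three-dimensional space $Y$, define
$$\varepsilon(Y)=\max\big|\det(\langle\phi_i,w_j\rangle)_{i,j=1}^3\big|,\qquad(\phi_1,\phi_2,\phi_3)=(Ja,Jb,J(a+b)),$$
where $a,b,w_1,w_2,w_3$ range over the unit ball. We claim that, for an absolute constant $K_1$,
$$\delta(Y)\le K_1\varepsilon(Y).\tag{3.2}$$

The claim implies the theorem. The expression $\langle J(a+b)-Ja-Jb,c\rangle$ involves only three vectors, so $E$ has a three-dimensional subspace $Y$ with $\delta(Y)\ge\delta(E)/2$. Take vectors attaining $\varepsilon(Y)$ and solve (3.1) for $w=\sum_jt_jw_j$. Cramer's rule gives $|t_j|\le12/\varepsilon(Y)$, and hence $\|w\|\le72K_1/\delta(E)$.

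Suppose that (3.2) fails. Then there are smooth spaces $Y_k=(\mathbb R^3,\|\cdot\|_k)$, with duality mappings $J_k$, such that $\varepsilon_k=\varepsilon(Y_k)$ and $\delta_k=\delta(Y_k)>0$ satisfy $\varepsilon_k/\delta_k\to0$. In particular, $\varepsilon_k\to0$. In any linear coordinates with $\frac12|x|\le\|x\|_k\le2|x|$, homogeneity gives
$$|\det(J_ka,J_kb,J_k(a+b))|\le64\,\varepsilon_k\max\{|a|,|b|\}^3.\tag{3.3}$$

*Step 1. Along a subsequence, the norms tend to a Euclidean norm.* By John's theorem, we can choose coordinates as above. After passing to a subsequence, the norms converge locally uniformly to a norm $\|\cdot\|$.

Let $\Pi$ be a two-dimensional subspace, and let $\{\xi_i\}$ be a dense sequence of pairwise linearly independent vectors in $\Pi$. Along a further subsequence, $J_k\xi_i\to\phi_i$ for each $i$. Then
$$\phi_i\cdot\xi_i=\|\xi_i\|^2,\qquad\phi_i\cdot y\le\|\xi_i\|\|y\|,\quad\forall y\in\mathbb R^3.$$
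For distinct $i,j,l$, write $\xi_l=s\xi_i+t\xi_j$, where $st\ne0$. By (3.3), $st\det(\phi_i,\phi_j,\phi_l)=0$. Thus the $\phi_i$ span at most two dimensions, and some $\nu\ne0$ is annihilated by all of them.

It follows that $\|\xi+t\nu\|\ge\|\xi\|$ for all real $t$, first for $\xi=\xi_i$ and then for all $\xi\in\Pi$. So $\nu\notin\Pi$, and the projection onto $\Pi$ along $\nu$ has norm one. By Lemma 2.2, after a fixed change of coordinates the limit norm is $|\cdot|$. Gradients of differentiable convex functions converge locally uniformly when the functions converge to a differentiable limit [15, Theorem 25.7]. Hence $J_k\to I$ uniformly on the Euclidean sphere $\mathbb S^2$.

*Step 2. Linearization.* Let $\eta_k$ be the infimum of $\max_{\mathbb S^2}|J_kx-x|$ over all linear coordinate systems on $Y_k$. By Step 1, $\eta_k\to0$.

If this maximum equals $\eta\le1/2$ in some coordinates, then $\frac12|x|^2\le\|x\|_k^2\le\frac32|x|^2$, and the triangle inequality gives $\delta_k\le8\eta$. Therefore $0<\delta_k\le8\eta_k$ for large $k$, and $\varepsilon_k/\eta_k\to0$.

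Choose coordinates in which the maximum is at most $2\eta_k$, and set
$$g_k(x)=\frac{\|x\|_k^2-|x|^2}{2\eta_k},\qquad h_k(x)=\nabla g_k(x)=\frac{J_kx-x}{\eta_k}.$$
Then $|h_k(x)|\le2|x|$. In (3.3), subtract the first two columns from the third and divide by $\eta_k$. We obtain
$$(a\times b)\cdot\big(h_k(a+b)-h_k(a)-h_k(b)\big)\to0\tag{3.4}$$
uniformly for $a,b$ in bounded sets.

*Step 3. A subsequence of $\{h_k\}$ converges uniformly on $\mathbb S^2$.* Let $x\in\mathbb S^2$, $y\perp x$ and $1\le|y|\le2$. Taking $a=x+y$ and $b=x-y$ in (3.4), we find that
$$(x\times y)\cdot\big(2h_k(x)-h_k(x+y)-h_k(x-y)\big)\to0\tag{3.5}$$
uniformly. Choose a continuous function $\rho\ge0$ supported in $[1,2]$. By rotational symmetry, it can be normalized so that $\int_{x^\perp}\rho(|y|)(x\times y)(x\times y)^{\mathsf T}dy$ is the orthogonal projection onto $x^\perp$ for every $x\in\mathbb S^2$.

Multiply (3.5) by $\rho(|y|)\,x\times y$ and integrate over $x^\perp$. Using the symmetry $y\mapsto-y$ and the identity $x\cdot h_k(x)=2g_k(x)$, we get
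$$h_k(x)=2g_k(x)x+\int_{x^\perp}\rho(|y|)\big[(x\times y)\cdot h_k(x+y)\big](x\times y)\,dy+o(1)\tag{3.6}$$
uniformly on $\mathbb S^2$. The substitution $\zeta=(x+y)/|x+y|$ turns the integral into
$$\int_{\mathbb S^2}\chi(x\cdot\zeta)\big[(x\times\zeta)\cdot h_k(\zeta)\big](x\times\zeta)\,d\zeta,$$
where $\chi(s)=s^{-6}\rho(\sqrt{1-s^2}/s)$ for $s>0$ and $\chi(s)=0$ otherwise.

This kernel is continuous and $|h_k|\le2$ on $\mathbb S^2$, so the integrals form a bounded equicontinuous family. The $g_k$ are bounded and $2$-Lipschitz on the unit ball. By (3.6) and the Arzelà–Ascoli theorem, we may assume that $h_k\to h$ uniformly on $\mathbb S^2$, and hence on bounded sets. Then $h=\nabla g$ for a $C^1$ function $g$ that is homogeneous of degree two.

*Step 4. The function $g$ is a quadratic form.* By (3.4) and homogeneity, for each unit vector $\nu$ the function $x\mapsto\nu\cdot h(x)$ is linear on $\nu^\perp$. Let $V$ consist of all $f\in C^1(\mathbb S^2)$ such that, for every $\nu$, the derivative of $f$ in the direction $\nu$ agrees with a linear function on the great circle $\mathbb S^2\cap\nu^\perp$. Then $V$ is a rotation-invariant linear space containing $g|_{\mathbb S^2}$.

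Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. The orthogonal projection of $f$ onto $\mathcal H_l$ is a weighted integral of rotated copies of $f$, so this projection preserves $V$. Since the rotation group acts irreducibly on $\mathcal H_l$, the space $V\cap\mathcal H_l$ is either $\{0\}$ or $\mathcal H_l$.

For $l\ge1$, consider the harmonic $\xi_3\operatorname{Re}(\xi_1+i\xi_2)^{l-1}$. Its vertical derivative at $(\cos\theta,\sin\theta,0)$ is $\cos(l-1)\theta$, which is the restriction of a linear function only when $l=2$. Thus $g|_{\mathbb S^2}\in\mathcal H_0+\mathcal H_2$, and $h(x)=Ax$ for a symmetric matrix $A$.

We have shown that $J_kx=(I+\eta_kA)x+o(\eta_k)$ uniformly on bounded sets. Make the change of coordinates $x=L_k\xi$, where $L_k=(I+\eta_kA)^{-1/2}$. The new duality mapping is
$$L_kJ_k(L_k\xi)=\xi+o(\eta_k)$$
uniformly on $\mathbb S^2$. This contradicts the definition of $\eta_k$ and proves (3.2). □

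We now specify the methods covered by the lower bound. A *cutting rule* is a deterministic procedure that is given $E,X,T,C$ and a point $x_1\in C_1=C$. At step $n$, it chooses $r_n>0$ and receives $U_{r_n}x_n$ and $\operatorname{dist}(Tx_n,D)$. Using everything received so far, it chooses any closed convex set $C_{n+1}\subset C_n$ and sets $x_{n+1}=P_{C_{n+1}}x_1$.

The rule *solves* the problem if all $C_n$ are nonempty and $\{x_n\}$ converges at least weakly to a solution. Algorithm (1.1) with $u_n\equiv x_1\in C$ is a cutting rule for every choice of its parameters.

**Theorem 3.2.** *There is an absolute constant $K$ such that the following hold for every uniformly convex and smooth Banach space $E$ and every $\kappa\ge1$.*

(i) *If $\kappa\delta(E)\le1/3$, then for every $\kappa$-conditioned problem, algorithm (1.1) with $x_1\in C$ and $r\|T\|^2\le1/4$ is well defined and converges strongly to the solution.*

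(ii) *If $\dim E\ge3$ and $\kappa\delta(E)\ge K$, then there are two $\kappa$-conditioned problems such that every cutting rule started at $x_1=0$ fails to solve at least one of them. They share the Euclidean target $X=\mathbb R^5$, the operator $T$ and a two-dimensional subspace $C$. In each of them, $D$ is a line.*

*Proof.* (i) Write $\delta=\delta(E)$, and apply Lemma 2.3 at a point $x\in C$. Then
$$\|Jv-Ja-Jb\|\le\delta\|a\|,\qquad\|v\|\le2\gamma m\le\frac m2,\qquad\|q+v\|\le\kappa m.$$
Since $\delta\le\kappa\delta\le1/3$, we obtain
$$\langle Jv,q\rangle\ge\langle Ja,q\rangle-\delta\|a\|\|q\|\ge m\|a\|\Big(\frac12-\kappa\delta-\frac\delta2\Big)\ge0.$$
All iterates lie in $C$, so $w\in C_n$ for every $n$ by induction. Moreover,
$$\begin{aligned}\gamma m^2&\le\langle Ja+Jb,q+v\rangle+\|b\|\|v\|\\&\le(\|v\|+\delta\|a\|)\kappa m+\gamma m\|v\|\le(\kappa+\gamma)m\|v\|+\tfrac13\gamma m^2.\end{aligned}$$
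Hence $\frac23\gamma m_n\le(\kappa+\gamma)\|v_n\|$, and Lemma 2.4 gives $x_n\to w$.

(ii) Take $a,b,w$ from Theorem 3.1 and put $c=a+b$. By (3.1), $c\ne0$ and $\|w\|\ge1$. Let $Y$ be a three-dimensional subspace containing $a,b,w$, and set
$$C=\{x\in Y:\ \langle Jc,x\rangle=0\}.$$
Then $\pm w\in C$. By Lemma 2.1, the restriction of $P_C$ to $Y$ is the linear projection onto $C$ along $c$.

An Auerbach basis of $C$ and the Hahn–Banach theorem provide $f_1,f_2\in E^*$ of norm one such that $\|x\|\le|f_1(x)|+|f_2(x)|$ on $C$. Define
$$Tx=\big(\langle Ja,x\rangle,\langle Jb,x\rangle,f_1(x),f_2(x),0\big)\in\mathbb R^5.$$
Then $\|T\|\le2$, and $\|x\|\le\sqrt2\,|Tx|$ on $C$. Put
$$d_+=\tfrac12(1,0,0,0,1),\qquad d_-=\tfrac12(0,-1,0,0,1),$$
and let $D_\pm$ be the line through $d_\pm$ and $\pm Tw$. Thus $\pm w$ solves the problem with $D=D_\pm$.

First, we check (1.2). By (3.1),
$$d_\pm\cdot(\pm Tw)=\tfrac12=|d_\pm|^2.$$
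So $d_\pm$ is orthogonal to the direction of $D_\pm$. Consequently, $P_{D_\pm}0=d_\pm$ and $|d_\pm\mp Tw|\le|Tw|\le2\|w\|$. Let $x\in C$ and $y=\pm Tw+t(d_\pm\mp Tw)\in D_\pm$. The fifth coordinate shows that $|t|\le2|Tx-y|$. Therefore
$$\|T\|\|x\mp w\|\le2\sqrt2\,|T(x\mp w)|\le2\sqrt2\,(1+4\|w\|)\,|Tx-y|\le15\|w\|\,|Tx-y|.$$
With $K=15K_0$, both problems are $\kappa$-conditioned. In particular, their only solutions are $w$ and $-w$, respectively.

Next, we compare the information received at the origin. The residual is $1/\sqrt2$ in both problems. For any $r>0$, the points to be projected onto $C$ are
$$rJ^{-1}T^*d_+=\frac r2a\qquad\text{and}\qquad rJ^{-1}T^*d_-=-\frac r2b.$$
They lie in $Y$ and differ by a multiple of $c$. Hence $U_r0$ is also the same in both problems.

Now run a cutting rule on both problems from $x_1=0$. As long as $0\in C_n$, we have $x_n=0$ and the runs coincide. If this continues forever, neither problem is solved. Otherwise, the first set $C_N$ that omits $0$ is common to both runs. Being convex, it omits $w$ or $-w$. All later iterates, if defined, lie in the weakly closed set $C_N$. So the corresponding problem is not solved. □

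We next remove the bound on the condition number. Call $(\alpha,\gamma)\in[0,1)\times(0,\infty)$ *admissible* for $E$ if (1.1) is well defined and $x_n\to P_Su$ whenever $r\|T\|^2=\gamma$ and $\alpha_n\ge\alpha$. This is required for every problem with domain $E$, every $x_1\in E$ and all anchors $u_n\to u$. Call the pair *$C$-admissible* if the same is required only for $x_1\in C$.

When $\dim E=2$, fix linear coordinates and put $e(\theta)=(\cos\theta,\sin\theta)$. There is a unique $\varphi(\theta)$ with $|\varphi(\theta)-\theta|<\pi/2$ such that $Je(\theta)$ is a positive multiple of $e(\varphi(\theta))$. Since $J$ is continuous, injective and homogeneous, $\varphi$ is an increasing homeomorphism of $\mathbb R$ with $\varphi(\theta+\pi)=\varphi(\theta)+\pi$. It is *quasisymmetric*, in the sense of Beurling and Ahlfors [16], if for some $M$
$$\frac1M\le\frac{\varphi(\theta+t)-\varphi(\theta)}{\varphi(\theta)-\varphi(\theta-t)}\le M,\qquad\forall\theta\in\mathbb R,\ t>0.\tag{3.7}$$

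**Theorem 3.3.** *Let $E$ be a uniformly convex and smooth Banach space with $\dim E\ge2$.*

(i) *If $\dim E\ge3$ and $E$ is not a Hilbert space, then no pair is $C$-admissible.*

(ii) *If $E$ is a Hilbert space, then $(\alpha,\gamma)$ is admissible if and only if $\gamma\le4\alpha$. It is $C$-admissible if and only if $\gamma\le4\alpha$ or $\gamma\le\min\{2,1/(1-\alpha)\}$.*

(iii) *If $\dim E=2$, then $(0,1/2)$ is $C$-admissible. An admissible pair exists if and only if $\varphi$ is quasisymmetric. Every admissible pair satisfies $\gamma\le4\alpha$.*

*Proof.* Part (i) follows from Theorem 3.2(ii). In the remaining cases, we claim that $(\alpha,\gamma)$ is admissible if and only if, for all $a,b,q\in E$ and $v=a+b$,
$$\langle Jb,q\rangle\ge0,\quad\langle Ja,q+v\rangle\ge\frac{\|a\|^2}\gamma\quad\Longrightarrow\quad\langle Jv,q\rangle\ge-\alpha\|v\|^2.\tag{3.8}$$
For $C$-admissibility, the criterion is the same with the extra hypothesis $\langle Jb,v\rangle\le0$.

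Sufficiency follows from Lemmas 2.3 and 2.4. Conversely, suppose that $a,b,q$ violate (3.8). Then $a\ne0$. Take $X=E$, $T=I$, $r=\gamma$, $\alpha_n\equiv\alpha$, $x_1=0$ and
$$C=\{x:\langle Jb,x+v\rangle\le0\},\qquad D=\{x:\langle Ja,x\rangle\le-\|a\|^2/\gamma\}.$$
Lemma 2.1 gives $P_D0=-a/\gamma$ and $z_1=P_C(-a)=-v$. The point $w=-v-q$ lies in $S$ but not in $C_2$, so the algorithm fails for $u_n\equiv w$. Also, $x_1\in C$ exactly when $\langle Jb,v\rangle\le0$. This proves the claim. In checking (3.8), we may assume that $\|v\|=1$.

(ii) Put $t=\langle a,v\rangle$. Adding the two hypotheses of (3.8) gives
$$\langle v,q\rangle\ge\|a\|^2/\gamma-t\ge t^2/\gamma-t.$$
Conversely, take $a=tv+\epsilon v'$, where $v'\perp v$ is a unit vector and $\epsilon\ne0$. Then $a$ and $b$ are independent, so some $q$ makes both hypotheses equalities. For this $q$, we have $\langle v,q\rangle=(t^2+\epsilon^2)/\gamma-t$.

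Thus admissibility means $\alpha\ge\sup_t(t-t^2/\gamma)=\gamma/4$. The extra hypothesis restricts the supremum to $t\ge1$. Its value is then $1-1/\gamma$ for $\gamma\le2$ and $\gamma/4$ for $\gamma\ge2$. This proves (ii).

(iii) By the properties of $\varphi$, the functional $Jv$ is a nonnegative combination of $Ja$ and $Jb$. If $\gamma=1/2$ and $\langle Jb,v\rangle\le0$, then $\|v\|\le2\|a\|$. The second hypothesis of (3.8) then gives $\langle Ja,q\rangle\ge0$, so $\langle Jv,q\rangle\ge0$. Hence $(0,1/2)$ is $C$-admissible.

We turn to admissibility. If $a=tv$, then (3.8) holds whenever $\gamma\le1$: use the first hypothesis when $t<1$ and the second when $t\ge1$.

If $a$ and $b$ are independent, put $\hat a=a/\|a\|$ and write $Jv=\sigma J\hat a+\tau Jb$ with $\sigma,\tau>0$. Both hypotheses can be made equalities, so (3.8) for this pair is equivalent to
$$\sigma\Big(\langle J\hat a,v\rangle-\frac{\|a\|}\gamma\Big)\le\alpha.\tag{3.9}$$
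Let $\theta_a,\theta_b,\theta_v$ be the angles of $a,b,v$ modulo $\pi$. Taking determinants with $b$ and with $Jb$ gives
$$\frac{|a|}{|v|}=\left|\frac{\sin(\theta_v-\theta_b)}{\sin(\theta_a-\theta_b)}\right|,\qquad\sigma=\frac{|Jv|}{|J\hat a|}\left|\frac{\sin(\varphi(\theta_v)-\varphi(\theta_b))}{\sin(\varphi(\theta_a)-\varphi(\theta_b))}\right|.\tag{3.10}$$

Assume (3.7). Choose representatives with $|\theta_v-\theta_b|\le\pi/2$ and $|\varphi(\theta_a)-\varphi(\theta_b)|\le\pi/2$. By (3.10), there is a constant $L$, depending only on the norm and the coordinates, such that
$$\frac{|\theta_v-\theta_b|}{|\theta_a-\theta_b|}\le L\|a\|,\qquad\sigma\le L\frac{|\varphi(\theta_v)-\varphi(\theta_b)|}{|\varphi(\theta_a)-\varphi(\theta_b)|}.$$
Repeated bisection in (3.7) shows that
$$|\varphi(\theta+t')-\varphi(\theta)|\le M\Big(\frac M{M+1}\Big)^k|\varphi(\theta+t)-\varphi(\theta)|\quad\text{if }|t'|\le2^{-k}|t|.$$
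Hence $\sigma\to0$ uniformly as $\|a\|\to0$. Given $\alpha\in(0,1)$, choose $\gamma\le1$ so that $\sigma\le\alpha$ whenever $\|a\|\le\gamma$. Then (3.9) holds for such $a$, and its left side is negative for all other $a$. Thus $(\alpha,\gamma)$ is admissible.

Conversely, let $(\alpha,\gamma)$ be admissible. Fix $0<\epsilon<\gamma$ with $\epsilon\ne1$. For small $t\ne0$, let $v$ be the unit vector in the direction $e(\theta+\epsilon t)$. Decompose it as $v=a+b$ with $a\in\mathbb Re(\theta+t)$ and $b\in\mathbb Re(\theta)$. Then $a$ is a positive multiple of $e(\theta+t)$. Set
$$R(\theta,t)=\frac{\varphi(\theta+\epsilon t)-\varphi(\theta)}{\varphi(\theta+t)-\varphi(\theta)}.$$
By (3.10), as $t\to0$ we have $\|a\|\to\epsilon$, $\langle J\hat a,v\rangle\to1$ and $\sigma/R(\theta,t)\to1$, uniformly in $\theta$. So (3.9) yields
$$\Big(1-\frac\epsilon\gamma\Big)\limsup_{t\to0}\,\sup_\theta R(\theta,t)\le\alpha.\tag{3.11}$$
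Since $\int_0^\pi(\varphi(\theta+s)-\varphi(\theta))\,d\theta=\pi s$, we have $\sup_\theta R(\theta,t)\ge\epsilon$. Letting $\epsilon\to\gamma/2$ in (3.11) proves $\gamma\le4\alpha$.

Finally, fix $\epsilon\in(0,1)$ small enough that (3.11) gives $R(\theta,t)\le\beta<1$ for all $\theta$ and all small $|t|$. Let $\mu$ be the Stieltjes measure of $\varphi$. The bound says that lengthening a short interval on either side by the factor $(1-\epsilon)^{-1}$ multiplies its $\mu$-measure by at most $(1-\beta)^{-1}$.

Choose $k$ with $(1-\epsilon)^{-k}\ge2$. Applying this $k$ times shows that adjacent short intervals of equal length have measures within a factor $(1-\beta)^{-k}$ of each other. This is (3.7) for small $t$. For $t$ bounded away from zero, (3.7) follows from continuity, strict monotonicity and $\varphi(\theta+\pi)=\varphi(\theta)+\pi$. □

We record two consequences.

**Corollary 3.4.** *A nonzero uniformly convex and smooth Banach space has an admissible pair if and only if it is a Hilbert space or a plane for which $\varphi$ is quasisymmetric. In particular, for $1<p<\infty$ with $p\ne2$, the space $\ell_p^2$ has an admissible pair and $\ell_p^3$ has none. Some smooth strictly convex planes have none.*

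*Proof.* The first assertion follows from Theorem 3.3, and from Theorem 1.1 in dimension one. In $\ell_p^2$, the derivative $\varphi'(\theta)$ is comparable to $\operatorname{dist}(\theta,\frac\pi2\mathbb Z)^{p-2}$. This is a doubling weight because $p-2>-1$, so (3.7) holds.

For the last assertion, take a smooth strictly convex norm whose unit circle near $(1,0)$ is $\xi_1=1-\exp(-\xi_2^{-2})$. Then $\varphi(0)=0$ and $\varphi(2t)/\varphi(t)\to\infty$ as $t\downarrow0$, so (3.7) fails. □

**Corollary 3.5.** *There are absolute constants $c_1,c_2>0$ such that, for every space $E=L_p(\mu)$ with $1<p<\infty$ and $\dim E\ge3$, the conclusion of Theorem 3.2(i) holds when $\kappa|\frac1p-\frac12|\le c_1$, and the conclusion of Theorem 3.2(ii) holds when $\kappa|\frac1p-\frac12|\ge c_2$.*

*Proof.* It suffices to show that $\delta(E)$ is comparable to $|\frac1p-\frac12|$. For disjointly supported unit vectors $a,b$, we have $J(a+b)=2^{2/p-1}(Ja+Jb)$. Hence
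$$\delta(E)\ge|2^{2/p-1}-1|\ge\big|\tfrac1p-\tfrac12\big|.$$

The upper bound is a variant of the quasilinearity estimate of Kalton and Peck [17]. Since $\delta(E)\le4$, we may assume that $\frac32\le p\le3$. Let $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. The mean value theorem in the variable $p$ gives $|\psi(t)-t|\le L|p-2|$ for $|t|\le2$, with $L$ absolute. By homogeneity,
$$|\psi(s+t)-\psi(s)-\psi(t)|\le3L|p-2|(|s|+|t|)^{p-1}.$$
Also $Jx=\|x\|^{2-p}\psi(x)$. So, with $p'=p/(p-1)$ and $\|x\|\le2$,
$$\|Jx-\psi(x)\|_{p'}=\big|\|x\|-\|x\|^{p-1}\big|\le L|p-2|.$$
Together these estimates give $\delta(E)\le15L|p-2|$. □

We close with an instance of the failure that can be checked by hand.

**Example 3.6.** Let $E=X=\ell_4^3$ and $T=I$. For $\xi\neq0$, the functional $J\xi$ is a positive multiple of $(\xi_1^3,\xi_2^3,\xi_3^3)$. Let
$$C=\{\xi:\ \xi_1+\xi_2+\xi_3=0\},$$
and let $D$ be the line through $d=(3,2,-2)$ and $w=(11,-17,6)$. Then $S=\{w\}$. Start (1.1) at $x_1=0$.

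Since $(27,8,-8)\cdot(w-d)=0$, Lemma 2.1 gives $P_D0=d$. The projection $P_C$ acts along $(1,1,1)$, so $z_1=r(2,1,-3)$ and
$$C_2=\{\xi\in C:\ 8\xi_1+\xi_2-27\xi_3\ge98r(1-\alpha_1)\}.$$
At $w$, the left side of this inequality equals $-91$. Thus the first cut removes the only solution, for every choice of $r$, $\{\alpha_n\}$ and $\{u_n\}$. Every later iterate that is defined satisfies
$$\|x_n-w\|\ge\frac{91}{\|(8,1,-27)\|_{4/3}}=\frac{91}{98^{3/4}}>2.9.$$
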